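\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\lE}{\underline{\E}}
\newcommand{\lP}{\underline{\P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A Pr\'ekopa--Leindler inequality for DRO]{A Pr\'ekopa--Leindler Inequality for Distributionally Robust Constraints Determined by Nonconcave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distributionally robust constraint is convex if its defining function is concave in the decisions. Nonconcave functions, such as simple functions with variable boxes, are usually treated by approximation. We prove that the worst-case expectation over any ambiguity set given by means and covariance bounds satisfies the Pr\'ekopa--Leindler inequality, although the discrete distributions in the set violate it. Hence every jointly log-concave function defines a convex distributionally robust constraint, in every dimension and at every level. A signed form of the inequality covers nested simple functions, and iteration shows that multistage safety probabilities are log-concave. If the distributions are in addition $\alpha$-unimodal, we prove a Brunn--Minkowski inequality with the optimal exponent $1/\alpha$. Joint chance constraints with right-hand side uncertainty are therefore convex under monomodality, provided that they hold at the mode. Log-concavity is the exact threshold among power concavities: for every $\gamma<0$, a constraint with a $\gamma$-concave function can encode a binary variable.
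\end{abstract}

\maketitle

\section{Introduction}

This paper is about distributionally robust optimization (DRO) with functions that need be neither concave nor continuous. Let $x$ be a decision in a convex set $C\subseteq\R^n$, and let $t\in\R^m$ be a random vector whose distribution is only known to lie in an ambiguity set $\Pcal$. A function $v$ and a level $b\in\R$ define the \emph{DRO constraint}
\begin{equation}\label{eq:dro}
 b\le \Psi(x):=\inf_{\P\in\Pcal}\E_\P\, v(x,t).
\end{equation}
If $v$ is concave in $x$, then so is $\Psi$. Dienstbier, Liers and Rolfes \cite{DLR} study a case in which this argument fails: $v$ is a linear combination of indicator functions of boxes, and the corners of the boxes are decisions. They approximate \eqref{eq:dro} by a mixed-integer semidefinite program with of order $\delta^{-m}$ binary variables, where $\delta$ is a grid width. They leave two matters open that we take up here. One is the passage to more general functions. The other is monomodality, which they exclude from the ambiguity set because the known semidefinite description becomes bilinear when the sets are decisions.

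For a single distribution, the classical way beyond concavity is Pr\'ekopa's theorem \cite{Pre}. If $\P$ is log-concave and $v$ is jointly log-concave in $(x,t)$, then $\E_\P v(x,t)$ is log-concave in $x$. This appears to be of no use under moment information. The ambiguity set then contains discrete distributions, the infimum can be restricted to them, and a discrete distribution typically gives a nonconvex constraint.

We show that taking the infimum restores Pr\'ekopa's theorem. Our results are as follows.
\begin{enumerate}
\item For every ambiguity set defined by means and covariance bounds, the worst-case expectation satisfies the Pr\'ekopa--Leindler inequality (Theorem~\ref{thm:PL}). Thus $\Psi$ is log-concave whenever $v$ is. More generally, \eqref{eq:dro} is convex whenever $v$ is quasi-concave and $(v-b)_+$ is log-concave.
\item If the distributions are also required to be $\alpha$-unimodal, the worst-case probability satisfies the Brunn--Minkowski inequality with exponent $1/\alpha$ on sets that are star-shaped about the mode (Theorem~\ref{thm:BM}). The choice of a box around the mode is therefore a convex problem.
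\item Under a Slater condition, an exactly feasible and $\eta$-optimal decision can be found from a number of evaluations of $\Psi$ that is polynomial in the input size and $\log(1/\eta)$ (Theorem~\ref{thm:alg}). For our box models, each evaluation is a convex program of polynomial size.
\item Among power concavities, log-concavity can be neither weakened in the hypothesis nor strengthened in the conclusion (Proposition~\ref{prop:sharp}).
\end{enumerate}

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:setting} fixes the model. Section~\ref{sec:main} proves the two inequalities, both from one lemma that splits an adversarial distribution into two. Section~\ref{sec:comp} contains the algorithm and the examples.

\section{Literature Review}\label{sec:lit}

The Pr\'ekopa--Leindler and Brunn--Minkowski inequalities are surveyed in \cite{Gar}. They underlie the standard convexity theorems for chance constraints with a known distribution \cite{Pre,SDR}. Shen and Jiang \cite{SJ} extend convexity of joint chance constraints to Wasserstein balls around a log-concave distribution. There, convexity is inherited from the reference distribution. A moment ambiguity set has no such reference distribution.

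For moment ambiguity sets, Delage and Ye \cite{DY} and Wiesemann, Kuhn and Sim \cite{WKS} obtain tractable counterparts. In the sign convention of \eqref{eq:dro}, they assume that $v$ is concave in $x$. Popescu \cite{Pop} treats nonconcave functions of a single linear form $x^\top t$ by reduction to one dimension. Indicator functions of variable intervals and boxes are approximated by mixed-integer programs in \cite{DLRR,DLR}.

A chance constraint with one linear inequality is second-order cone representable under mean and covariance information \cite{EOO}, and so is its two-sided version \cite{XA2}. For several inequalities, Zymler, Kuhn and Rustem \cite{ZKR} give a description by bilinear matrix inequalities. Xie and Ahmed \cite{XA} identify convex special cases, such as a single moment constraint. Hanasusanto, Roitch, Kuhn and Wiesemann \cite{HRKW} obtain conic representations when the dispersion measure is positively homogeneous, which excludes the covariance.

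Under monomodality, Van Parys, Goulart and Kuhn \cite{VGK} compute the worst-case probability of a \emph{fixed} polytope around the mode by semidefinite programming. Convex reformulations with decision variables are given in \cite{HRKW15,LJM} for one linear inequality.

In the multistage setting, safety probabilities of linear systems are log-concave if the disturbance has a known log-concave law \cite{VO}. Yang \cite{Yang} develops the dynamic program under moment ambiguity and gives sufficient conditions for concavity of its value functions.

We are not aware of an earlier Pr\'ekopa theorem for general log-concave functions under moment ambiguity, or of a convexity theorem for general joint chance constraints under moments and monomodality.

\section{Problem Setting and Notation}\label{sec:setting}

\subsection{Moment control and monomodality}
All distributions are Borel probability measures on $\R^m$ with finite second moments. The mean and covariance matrix of $\P$ are $\mu_\P$ and $\Sigma_\P$. We write
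\[
 \Q\preccurlyeq\P \quad\text{if}\quad \mu_\Q=\mu_\P \text{ and } \Sigma_\Q\preceq\Sigma_\P .
\]
A nonempty set $\Pcal$ is a \emph{moment ambiguity set} if $\Q\preccurlyeq\P\in\Pcal$ implies $\Q\in\Pcal$. It need not be convex. The main example is the set of \cite{DY}, also used in \cite{DLR}, which is defined by
\begin{equation}\label{eq:DY}
 (\mu_\P-\mu)^\top\Sigma^{-1}(\mu_\P-\mu)\le\varepsilon_\mu,\qquad
 \E_\P (t-\mu)(t-\mu)^\top\preceq\varepsilon_\Sigma\Sigma .
\end{equation}
Compact domains and confidence sets are added in Proposition~\ref{prop:conf}.

For bounded functions, our results also cover arbitrary conditions on $(\mu_\P,\Sigma_\P)$, such as a prescribed covariance. Indeed, if $\Q\preccurlyeq\P$, then
\[
 (1-\eta)\Q+\eta\,\mathcal N\bigl(\mu_\P,\ \Sigma_\Q+(\Sigma_\P-\Sigma_\Q)/\eta\bigr)
\]
has exactly the mean and covariance of $\P$, and it tends to $\Q$ in total variation as $\eta\downarrow0$.

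Let $\alpha>0$. A distribution is \emph{$\alpha$-unimodal} with mode $0$ if it is the law of $t=U^{1/\alpha}Z$, where $U$ is uniform on $[0,1]$ and independent of $Z$ \cite{OS}. For $\alpha=m$, this class contains all densities that are nonincreasing along rays from the origin. Any other known mode can be moved to the origin, and it need not equal the mean. Let $\Pcal_\alpha$ consist of the $\alpha$-unimodal members of $\Pcal$. We assume that it is nonempty whenever we use it. Since
\[
 \E t=\tfrac{\alpha}{\alpha+1}\E Z,\qquad \E tt^\top=\tfrac{\alpha}{\alpha+2}\E ZZ^\top,
\]
the laws of $Z$ that produce members of $\Pcal_\alpha$ form a moment ambiguity set, which we call $\Zcal$. We put
\[
 \lE f:=\inf_{\P\in\Pcal}\E_\P f,\qquad \lP_\alpha(K):=\inf_{\P\in\Pcal_\alpha}\P(K).
\]

\subsection{Classes of functions}
A function $f\ge0$ is \emph{$\gamma$-concave} if $\{f>0\}$ is convex and $f^\gamma/\gamma$ is concave on that set. For $\gamma=0$ we use $\log f$ and say \emph{log-concave}. The condition becomes weaker as $\gamma$ decreases. A real function is \emph{quasi-concave} if its superlevel sets are convex.

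We call $f:\R^m\to\R$ \emph{admissible} if it is upper semicontinuous and $f(t)\ge-c(1+\|t\|^2)$ for some $c$. Then $\E_\P f$ is well defined. Moreover $\lE f<\infty$, since $\Pcal$ contains a Dirac measure. We need two standard facts.

\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(a)] For admissible $f$, the infimum defining $\lE f$ can be restricted to finitely supported members of $\Pcal$.
\item[(b)] Let $f$ be real-valued, upper semicontinuous and bounded above on a closed set $B$. For $\eta>0$, the function
\[
 f^\eta(t):=\eta+\sup_{s\in B}\bigl(f(s)-\|t-s\|/\eta\bigr)
\]
is continuous and satisfies $f^\eta\ge f+\eta$ on $B$. If $\eta\to0$ and $t_\eta\to t\in B$, then $\limsup f^\eta(t_\eta)\le f(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Richter--Rogosinski theorem \cite{SDR}, the expectations of finitely many $\P$-integrable functions are reproduced by a finitely supported probability measure. Apply this to $f$ and the monomials of degree at most two to obtain (a). In (b), $f^\eta$ is Lipschitz continuous, and $s=t$ gives the lower bound. For the limit, points $s$ outside a fixed neighborhood of $t$ contribute values that tend uniformly to $-\infty$. The other points are controlled by upper semicontinuity.
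\end{proof}

Throughout, $\theta_0,\theta_1>0$ satisfy $\theta_0+\theta_1=1$, and the index $\nu$ ranges over $\{0,1\}$. We use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
 (a_0+a_0')^{\theta_0}(a_1+a_1')^{\theta_1}\ge a_0^{\theta_0}a_1^{\theta_1}+(a_0')^{\theta_0}(a_1')^{\theta_1}\qquad(a_\nu,a_\nu'\ge0).
\end{equation}

\subsection{Relation to the literature}
Our argument is modeled on the transport proof of the Pr\'ekopa--Leindler inequality, see \cite{Gar}. That proof writes each point as a convex combination of two points and chooses the Jacobians so that the two integrands balance. In our setting, arbitrary weights take the place of the Jacobians, and Brouwer's fixed point theorem provides the balance. The weights are related to the scaling parameters of \cite{ZKR}. The way we combine two rays in Theorem~\ref{thm:BM} is familiar from Busemann's theorem and Ball's extension of it \cite{Ball}. The ingredient that makes these ideas work under moment constraints is Lemma~\ref{lem:split}.

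\section{Distributionally robust constraints dependent on nonconcave functions}\label{sec:main}

\subsection{Splitting an adversarial distribution}
Suppose that the adversary uses $\P$ against the decision $\theta_0x^0+\theta_1x^1$. We want to derive from it distributions that can be used against $x^0$ and $x^1$. The next lemma lets us reweight the atoms of $\P$ in two opposite ways. It then moves the atoms so that the moment constraints hold again.

\begin{lemma}\label{lem:split}
Let $\P=\sum_{j=1}^Np_j\delta_{t_j}$ with $p_j>0$, and let $D=\max_{j,l}\|t_j-t_l\|$. Let the numbers $L_j^\nu,w_j^\nu>0$ satisfy one of the following:
\begin{enumerate}
\item[(A)] $L_j^0=L_j^1=1$ and $(w_j^0)^{\theta_0}(w_j^1)^{\theta_1}=1$ for all $j$;
\item[(B)] $\theta_0L_j^0+\theta_1L_j^1=1$ and $w_j^\nu=(L_j^\nu)^{-\alpha}$ for all $j,\nu$.
\end{enumerate}
In each case there are points $t_j^\nu\in\R^m$, depending continuously on $(L,w)$, such that
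\begin{equation}\label{eq:split1}
 t_j=\theta_0L_j^0t_j^0+\theta_1L_j^1t_j^1,\qquad \|t_j^\nu-\mu_\P\|\le \frac{D}{\theta_\nu L_j^\nu},
\end{equation}
and, with $W_\nu:=\sum_jp_jw_j^\nu$,
\begin{equation}\label{eq:split2}
 \P^\nu:=\frac1{W_\nu}\sum_jp_jw_j^\nu\,\delta_{t_j^\nu}\ \preccurlyeq\ \P .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: coefficients.} We construct numbers $c_{jl}^\nu=c_{lj}^\nu\in(0,1]$, continuous in $(L,w)$, with
\begin{equation}\label{eq:coef}
 \sum_\nu c_{jl}^\nu\,\theta_\nu L_j^\nu\sqrt{w_l^\nu/w_j^\nu}=1\qquad\text{for all } j,l.
\end{equation}
Fix $j,l$. In case (A), set $\kappa=1$ and
\[
 A_0=\tfrac12\log\frac{w_l^0}{w_j^0},\quad A_1=\tfrac12\log\frac{w_j^1}{w_l^1},\quad g_\nu=\theta_\nu,\quad S(y)=\frac{\sinh y}{y}.
\]
In case (B), set $\kappa=1+\alpha$ and
\[
 A_0=\tfrac12\log\frac{L_j^0}{L_l^0},\quad A_1=\tfrac12\log\frac{L_l^1}{L_j^1},\quad g_\nu=\theta_\nu\sqrt{L_j^\nu L_l^\nu},\quad S(y)=\frac{\sinh\kappa y}{\sinh y}.
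\]
In both cases $A_0$ and $A_1$ are both positive, both negative or both zero. With $S(0):=\kappa$, the function $S$ is continuous, positive and even. It is nondecreasing on $[0,\infty)$; in case (B) this follows from the monotonicity of $y\coth y$. Put $A=A_0+A_1$ and
\[
 c_{jl}^0=S(A_1)/S(A),\qquad c_{jl}^1=S(A_0)/S(A).
\]
These numbers lie in $(0,1]$ and are continuous in $(L,w)$. They are symmetric, since exchanging $j$ and $l$ changes the signs of $A_0$ and $A_1$.

The left-hand side of \eqref{eq:coef} equals
\[
 c^0_{jl}\,g_0e^{\kappa A_0}+c^1_{jl}\,g_1e^{-\kappa A_1}.
\]
If $A=0$, this is $g_0+g_1=1$. Let $A\ne0$. In case (A) we have $\theta_0A_0=\theta_1A_1$, so $g_\nu=A_{1-\nu}/A$. In case (B), the two equations
\[
 g_0e^{A_0}+g_1e^{-A_1}=1=g_0e^{-A_0}+g_1e^{A_1}
\]
give $g_\nu=\sinh A_{1-\nu}/\sinh A$. Hence $c_{jl}^\nu g_\nu=\sinh(\kappa A_{1-\nu})/\sinh(\kappa A)$ in both cases. Now \eqref{eq:coef} follows from the identity $e^{y}\sinh z+e^{-z}\sinh y=\sinh(y+z)$.

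\emph{Step 2: points.} Define
\[
 t_j^\nu:=\mu_\P+\sum_l p_l\,c_{jl}^\nu\sqrt{w_l^\nu/w_j^\nu}\,(t_j-t_l).
\]
By \eqref{eq:coef}, we have $\sum_\nu\theta_\nu L_j^\nu t_j^\nu=\mu_\P+\sum_lp_l(t_j-t_l)=t_j$. Each summand in \eqref{eq:coef} is at most $1$, which gives the bound in \eqref{eq:split1}.

\emph{Step 3: moments.} Fix $\nu$ and $a\in\R^m$. Write $q_j=p_jw_j^\nu/W_\nu$, $\xi_j=a^\top t_j$ and $y_j=a^\top(t_j^\nu-\mu_\P)$. Then
\[
 q_jy_j=\sum_l c_{jl}^\nu\sqrt{p_jp_l\,q_jq_l}\;(\xi_j-\xi_l).
\]
The summand is antisymmetric in $(j,l)$, so $\sum_jq_jy_j=0$. As $a$ is arbitrary, $\mu_{\P^\nu}=\mu_\P$. Multiplying by $y_j$, summing and symmetrizing gives
\[
 V:=\sum_jq_jy_j^2=\frac12\sum_{j,l}c_{jl}^\nu\cdot\sqrt{p_jp_l}\,(\xi_j-\xi_l)\cdot\sqrt{q_jq_l}\,(y_j-y_l).
\]
We have $\frac12\sum_{j,l} p_jp_l(\xi_j-\xi_l)^2=a^\top\Sigma_\P a$ and $\frac12\sum_{j,l} q_jq_l(y_j-y_l)^2=V$. Since $0<c_{jl}^\nu\le1$, the Cauchy--Schwarz inequality yields $V\le(a^\top\Sigma_\P a)^{1/2}V^{1/2}$. Thus $a^\top\Sigma_{\P^\nu}a=V\le a^\top\Sigma_\P a$.
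\end{proof}

\subsection{The Pr\'ekopa--Leindler inequality for worst-case expectations}
We allow functions of both signs. To this end, define
\[
 M(a_0,a_1):=\begin{cases}a_0^{\theta_0}a_1^{\theta_1}&\text{if }a_0,a_1\ge0,\\ \min\{a_0,a_1\}&\text{otherwise.}\end{cases}
\]
This function is continuous and nondecreasing in each argument.

\begin{theorem}\label{thm:PL}
Let $\Pcal$ be a moment ambiguity set, and let $f_0,f_1,f$ be admissible functions with
\[
 f(\theta_0s_0+\theta_1s_1)\ge M\bigl(f_0(s_0),f_1(s_1)\bigr)\qquad\text{for all }s_0,s_1\in\R^m .
\]
If $\lE f_0\ge0$ and $\lE f_1\ge0$, then
\[
 \lE f\ \ge\ (\lE f_0)^{\theta_0}(\lE f_1)^{\theta_1}.
\]
\end{theorem}

For nonnegative functions, this is the Pr\'ekopa--Leindler inequality with $\lE$ in place of the Lebesgue integral.

\begin{proof}
By Lemma~\ref{lem:std}(a), it suffices to bound $\E_\P f$ for a fixed $\P=\sum_{j=1}^Np_j\delta_{t_j}\in\Pcal$. Let $\vartheta=\min\{\theta_0,\theta_1\}$, and let $B$ be the closed ball of radius $D/\vartheta$ around $\mu_\P$. It contains all points produced by case (A) of Lemma~\ref{lem:split}. Fix $\eta>0$, let $f_\nu^\eta$ be the approximations on $B$ from Lemma~\ref{lem:std}(b), and put
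\[
 \beta_\nu=\lE f_\nu+\eta>0,\qquad \beta=\beta_0^{\theta_0}\beta_1^{\theta_1}.
\]

\emph{Step 1: choice of the weights.} For $a\in\R$ and $w>0$, define
\[
 \varphi_\nu(a)=\begin{cases}\beta a/\beta_\nu,&a\ge0,\\ a,&a\le0,\end{cases}
 \qquad
 \chi_\nu(a,w)=\begin{cases}w(a-\beta_\nu),&a\ge\beta_\nu,\\ \varphi_\nu(a)-\beta,&a\le\beta_\nu.\end{cases}
\]
The function $\varphi_\nu$ is strictly increasing, satisfies $\varphi_\nu(\beta_\nu)=\beta$, and has Lipschitz constant $\max\{1,\beta/\beta_\nu\}$. Hence $\chi_\nu$ is continuous and has the sign of $a-\beta_\nu$. Moreover,
\begin{equation}\label{eq:Mmin}
 M(a_0,a_1)=M\bigl(\varphi_0(a_0),\varphi_1(a_1)\bigr)\ge\min\{\varphi_0(a_0),\varphi_1(a_1)\}.
\end{equation}
Choose $R>0$ so large that, for both $\nu$,
\begin{equation}\label{eq:R}
 \theta_\nu e^{\vartheta R}\ge\max\{1,\beta/\beta_\nu\},\qquad e^{-\vartheta R}\max_B|f_\nu^\eta-\beta_\nu|\le\eta .
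\end{equation}
For $s\in[-R,R]^N$, apply case (A) of Lemma~\ref{lem:split} with $w_j^0=e^{\theta_1s_j}$ and $w_j^1=e^{-\theta_0s_j}$. Set
\[
 a_j^\nu=f_\nu^\eta(t_j^\nu),\qquad \Delta_j(s)=\chi_1(a_j^1,w_j^1)-\chi_0(a_j^0,w_j^0).
\]
The projection of $s+\Delta(s)$ onto $[-R,R]^N$ is continuous in $s$, so it has a fixed point by Brouwer's theorem. We work with this fixed point from now on. For each $j$, either $\Delta_j=0$, or $\Delta_j>0$ and $s_j=R$, or $\Delta_j<0$ and $s_j=-R$.

\emph{Step 2: an inequality for each atom.} We claim that
\begin{equation}\label{eq:atom}
 G_j:=\sum_\nu\theta_\nu w_j^\nu(a_j^\nu-\beta_\nu)\ \le\ M(a_j^0,a_j^1)-\beta+\eta .
\end{equation}
We drop $j$ and write $a_\nu$, $w_\nu$, $\chi_\nu$ and $M$ for the corresponding values. Recall that $w_0^{\theta_0}w_1^{\theta_1}=1$.

Suppose that $\chi_0=\chi_1\ge0$. Then the two numbers $w_\nu(a_\nu-\beta_\nu)$ are equal and nonnegative, so their arithmetic and geometric means agree. By \eqref{eq:holder},
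\[
 G=(a_0-\beta_0)^{\theta_0}(a_1-\beta_1)^{\theta_1}\le M-\beta .
\]

Suppose that $\chi_0=\chi_1<0$. Then $a_\nu<\beta_\nu$ and $\varphi_0(a_0)=\varphi_1(a_1)=:y$. By the inequality of arithmetic and geometric means,
\[
 -G\ge(\beta_0-a_0)^{\theta_0}(\beta_1-a_1)^{\theta_1}\ge\beta-y .
\]
For $y\ge0$ the last step is an equality, because $a_\nu=y\beta_\nu/\beta$. For $y<0$ it is \eqref{eq:holder}, because $a_\nu=y$. Since $M\ge y$ by \eqref{eq:Mmin}, the claim follows.

Suppose that $\chi_1>\chi_0$, so that $s_j=R$. Then $w_1|a_1-\beta_1|\le\eta$ by \eqref{eq:R}. If $a_0\ge\beta_0$, then $\chi_1>\chi_0\ge0$. Hence $a_1>\beta_1$, $M\ge\beta$ and $G\le\chi_1\le\eta$, as required. If $a_0<\beta_0$, then $\varphi_1(a_1)\ge\varphi_0(a_0)$. This is clear for $a_1\ge\beta_1$, and it follows from $\chi_1>\chi_0$ otherwise. Thus $M\ge\varphi_0(a_0)$. By \eqref{eq:R}, the number $\theta_0w_0$ is at least the Lipschitz constant of $\varphi_0$. Therefore
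\[
 G\le\theta_0w_0(a_0-\beta_0)+\eta\le\varphi_0(a_0)-\beta+\eta\le M-\beta+\eta .
\]
The case $\chi_1<\chi_0$ is symmetric. This proves \eqref{eq:atom}.

\emph{Step 3: summation.} By \eqref{eq:split2} we have $\P^\nu\in\Pcal$, and $f_\nu^\eta\ge f_\nu+\eta$ on the support of $\P^\nu$. Hence
\[
 \sum_jp_jG_j=\sum_\nu\theta_\nu W_\nu\bigl(\E_{\P^\nu}f_\nu^\eta-\beta_\nu\bigr)\ge0 .
\]
Together with \eqref{eq:atom}, this gives
\[
 \sum_jp_jM\bigl(f_0^\eta(t_j^0),f_1^\eta(t_j^1)\bigr)\ge(\lE f_0)^{\theta_0}(\lE f_1)^{\theta_1}-\eta .
\]
Let $\eta\to0$ along a sequence for which all points $t_j^\nu\in B$ converge, say to $\bar t_j^\nu$. Then $\theta_0\bar t_j^0+\theta_1\bar t_j^1=t_j$. Lemma~\ref{lem:std}(b) and the continuity and monotonicity of $M$ give
\[
 \E_\P f\ge\sum_jp_jM\bigl(f_0(\bar t_j^0),f_1(\bar t_j^1)\bigr)\ge(\lE f_0)^{\theta_0}(\lE f_1)^{\theta_1}.\qedhere
\]
\end{proof}

The distributionally robust form of Pr\'ekopa's theorem follows.

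\begin{corollary}\label{cor:prekopa}
Let $\Pcal$ be a moment ambiguity set, let $C$ be convex, and let $v(x,\cdot)$ be admissible for each $x\in C$. Suppose that, jointly in $(x,t)\in C\times\R^m$, the function $v$ is quasi-concave and $(v-b_0)_+$ is log-concave for some $b_0\in\R$. Then $(\Psi-b_0)_+$ is log-concave, and $\{x\in C:\Psi(x)\ge b\}$ is convex for every $b\ge b_0$.

In particular, if $v\ge0$ is jointly log-concave, then $\Psi$ is log-concave and \eqref{eq:dro} is convex for every $b$.
\end{corollary}

\begin{proof}
Let $\Psi(x^\nu)\ge b_0$ for both $\nu$, and let $x=\theta_0x^0+\theta_1x^1$. The functions $f_\nu=v(x^\nu,\cdot)-b_0$ and $f=v(x,\cdot)-b_0$ satisfy the hypothesis of Theorem~\ref{thm:PL}. Hence
\[
 \Psi(x)-b_0\ge(\Psi(x^0)-b_0)^{\theta_0}(\Psi(x^1)-b_0)^{\theta_1},
\]
which implies all claims.
\end{proof}

For instance, $v$ may be a log-concave yield that is collected only inside a variable box. It may also be $\Lambda(g(x,t))$ with $g$ jointly concave and $\Lambda$ bounded, continuous and nondecreasing. Then $\Lambda$ has to be concave only where it exceeds $b$, which admits S-shaped utilities.

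\subsection{Simple functions, confidence sets and several stages}
We first return to the simple functions of \cite[Case 2]{DLR}. Let
\begin{equation}\label{eq:simple}
 v(x,t)=\sum_{i=1}^kh_i\one_{X_i}(t),\qquad X_i=[x_i^-,x_i^+]\subseteq\R^m,
\end{equation}
with fixed heights $h_i>0$ and the corners as decisions.

\begin{corollary}\label{cor:simple}
Let $\Pcal$ be a moment ambiguity set, and let the convex set $C$ enforce $X_1\subseteq\dots\subseteq X_k$. Then the constraint \eqref{eq:dro} defined by \eqref{eq:simple} is convex for every $b\ge b_0:=h_2+\dots+h_k$. For $k=1$ it is convex for every $b$.
\end{corollary}

\begin{proof}
The nontrivial superlevel sets of $v$ are the convex sets $\{(x,t):t\in X_i\}$, and $(v-b_0)_+=h_1\one_{X_1}$. Apply Corollary~\ref{cor:prekopa}.
\end{proof}

The model in \cite{DLR} also has a compact domain $T$ and confidence sets $T_i$. The next result admits any number of lower confidence bounds, without the nesting condition of \cite{WKS}, as long as the decision does not change $v$ on the sets $T_i$. It applies, for example, to a box that contains all $T_i$ and lies in the interior of $T$.

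\begin{prop}\label{prop:conf}
Let $\Pcal$ be a moment ambiguity set, and let $v\ge0$ be jointly log-concave and admissible in $t$. Let $T$ be compact and convex, with $v(x,\cdot)=0$ on $\partial T$ for all $x\in C$. Let $T_i$, $i\in I$, be finitely many Borel sets on which $v(x,\cdot)$ does not depend on $x\in C$. Then \eqref{eq:dro} defines a convex subset of $C$ for the ambiguity set
\[
 \widetilde\Pcal=\{\P\in\Pcal:\ \P(T)=1,\ \P(T_i)\ge\varepsilon_i\text{ for }i\in I\}.
\]
\end{prop}

\begin{proof}
Let $x^0,x^1$ be feasible, let $x=\theta_0x^0+\theta_1x^1$, and let $\P\in\widetilde\Pcal$. Write $\P=\P|_H+\pi\P'$, where $H=\bigcup_iT_i$ and $\pi=1-\P(H)$. If $\pi=0$, then $\E_\P v(x,t)=\E_\P v(x^0,t)\ge b$. Otherwise put $b'=(b-\int_Hv\,d\P)/\pi$, which does not depend on the decision. If $\Q\preccurlyeq\P'$ and $\Q(T)=1$, then $\P|_H+\pi\Q\in\widetilde\Pcal$. Consequently,
\begin{equation}\label{eq:rest}
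 \E_\Q v(x^\nu,t)\ge b'.
\end{equation}

We show that the condition $\Q(T)=1$ can be dropped. By Lemma~\ref{lem:std}(a), we may assume that $\Q\preccurlyeq\P'$ is finitely supported. Its mean lies in $T$. Suppose that it has an atom $t\notin T$ of mass $p$. As $s$ runs through $[0,1]$, the barycenter of $p\delta_t+s(\Q-p\delta_t)$ moves continuously from $t$ to $\mu_\Q$. For some $s$ it lies on $\partial T$. Collapse this part of $\Q$ to its barycenter. This preserves the mean, increases neither the covariance nor $\E_\Q v(x^\nu,t)$, and reduces the number of atoms outside $T$. By induction, \eqref{eq:rest} holds for all $\Q\preccurlyeq\P'$.

Corollary~\ref{cor:prekopa}, applied to the moment ambiguity set $\{\Q:\Q\preccurlyeq\P'\}$, now gives $\E_{\P'}v(x,t)\ge b'$. This is the same as $\E_\P v(x,t)\ge b$.
\end{proof}

With several stages, the functional inequality is needed even when all data are indicator functions, because the value functions are not. Consider the system $y_{\tau+1}=A_\tau y_\tau+B_\tau u_\tau+t_\tau$. The control $u_\tau$ lies in a nonempty compact convex set $U_\tau$, and the state should stay in closed convex sets $Y_0,\dots,Y_N$. In each stage, the adversary chooses the law of $t_\tau$ from a moment ambiguity set $\Pcal^{(\tau)}$. The value functions of this safety problem, as in \cite{Yang}, are $V_N=\one_{Y_N}$ and
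\[
 V_\tau(y)=\one_{Y_\tau}(y)\,\max_{u\in U_\tau}\ \inf_{\P\in\Pcal^{(\tau)}}\E_\P V_{\tau+1}(A_\tau y+B_\tau u+t).
\]

\begin{corollary}\label{cor:multi}
Every $V_\tau$ is upper semicontinuous and log-concave. Hence the distributionally robust safe sets $\{V_\tau\ge b\}$ are closed and convex for every horizon and every level.
\end{corollary}

\begin{proof}
We use backward induction. The infimum is upper semicontinuous in $(y,u)$ by Fatou's lemma, and it is log-concave by Corollary~\ref{cor:prekopa}. Both properties are preserved by maximization over $U_\tau$ and by multiplication with $\one_{Y_\tau}$.
\end{proof}

\subsection{Monomodal distributions}
A nonempty set $K$ is \emph{star-shaped} if $uK\subseteq K$ for all $u\in[0,1]$. For closed star-shaped $K$, put
\[
 \rho_K(z):=\max\{u\in[0,1]:uz\in K\}.
\]
This function is upper semicontinuous, since $\{\rho_K\ge u\}=u^{-1}K$ for $u\in(0,1]$. Conditioning on $Z$ gives
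\begin{equation}\label{eq:radial}
 \lP_\alpha(K)=\inf_{\Q\in\Zcal}\E_\Q\,\rho_K^\alpha .
\end{equation}
For a box around the origin, $\rho_K^\alpha$ decays polynomially and is not log-concave. Corollary~\ref{cor:prekopa} therefore does not apply, and we use case (B) of Lemma~\ref{lem:split}.

\begin{theorem}\label{thm:BM}
Let $\Pcal$ be a moment ambiguity set and let $\alpha>0$. If $K_0,K_1,K$ are closed and star-shaped and $\theta_0K_0+\theta_1K_1\subseteq K$, then
\[
 \lP_\alpha(K)^{1/\alpha}\ \ge\ \theta_0\,\lP_\alpha(K_0)^{1/\alpha}+\theta_1\,\lP_\alpha(K_1)^{1/\alpha}.
\]
No larger exponent than $1/\alpha$ is valid for all $\Pcal$.
\end{theorem}

\begin{proof}
Write $\rho_\nu=\rho_{K_\nu}$ and $\beta_\nu=\lP_\alpha(K_\nu)$. Both sets contain $0$, so $\theta_\nu K_\nu\subseteq K$ and $\rho_K\ge\theta_\nu\rho_\nu$. This proves the inequality if one $\beta_\nu$ vanishes. Assume that both are positive. By \eqref{eq:radial} and Lemma~\ref{lem:std}(a), it suffices to bound $\E_\Q\rho_K^\alpha$ for $\Q=\sum_{j=1}^Np_j\delta_{z_j}\in\Zcal$.

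Fix $\eta\in(0,1)$, and let $\rho_\nu^\eta:\R^m\to[\eta,2]$ be the approximations from Lemma~\ref{lem:std}(b) with $B=\R^m$. For $r=(r_j^\nu)\in[\eta,2]^{2N}$, put
\[
 u_j=\theta_0r_j^0+\theta_1r_j^1,\qquad L_j^\nu=r_j^\nu/u_j,\qquad w_j^\nu=(L_j^\nu)^{-\alpha}.
\]
Case (B) of Lemma~\ref{lem:split} yields points $z_j^\nu$ and distributions $\Q^\nu\in\Zcal$. The map $r\mapsto(\rho_\nu^\eta(z_j^\nu))_{j,\nu}$ is a continuous self-map of the cube, so it has a fixed point. There we have $w_j^\nu\rho_\nu^\eta(z_j^\nu)^\alpha=u_j^\alpha$, and therefore
\begin{equation}\label{eq:V}
 V:=\sum_jp_ju_j^\alpha=W_\nu\,\E_{\Q^\nu}(\rho_\nu^\eta)^\alpha\ge W_\nu\beta_\nu .
\end{equation}
Jensen's inequality gives $W_\nu\ge(\sum_jp_jL_j^\nu)^{-\alpha}$, so $\beta_\nu^{1/\alpha}\le V^{1/\alpha}\sum_jp_jL_j^\nu$. Multiply by $\theta_\nu$ and add. Since $\theta_0L_j^0+\theta_1L_j^1=1$, we obtain
\begin{equation}\label{eq:BMu}
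 \theta_0\beta_0^{1/\alpha}+\theta_1\beta_1^{1/\alpha}\le\Bigl(\sum_jp_ju_j^\alpha\Bigr)^{1/\alpha}.
\end{equation}

Now let $\eta\to0$. By \eqref{eq:V}, we have $p_j(L_j^\nu)^{-\alpha}\le W_\nu\le2^\alpha/\beta_\nu$. Hence $L_j^\nu\le1/\theta_\nu$ stays bounded away from zero, and $z_j^\nu$ stays bounded by \eqref{eq:split1}. Pass to a subsequence along which all $u_j$, $L_j^\nu$ and $z_j^\nu$ converge, and keep the same names for the limits. The limits satisfy \eqref{eq:split1} and \eqref{eq:BMu}. By Lemma~\ref{lem:std}(b), they also satisfy $u_jL_j^\nu\le\rho_\nu(z_j^\nu)\le1$. It follows that $u_j=\sum_\nu\theta_\nu u_jL_j^\nu\le1$ and
\[
 u_jz_j=\theta_0(u_jL_j^0)z_j^0+\theta_1(u_jL_j^1)z_j^1\in\theta_0K_0+\theta_1K_1\subseteq K .
\]
Thus $\rho_K(z_j)\ge u_j$, and \eqref{eq:BMu} proves the inequality.

For the last claim, let $\Pcal=\{\P:\P\preccurlyeq\P_*\}$, where $\P_*$ is the law of $U^{1/\alpha}z$ for a unit vector $z$. Then $\Zcal=\{\delta_z\}$. The centered ball of radius $r\le1$ has worst-case probability $r^\alpha$, and $r^{\alpha\gamma}$ is strictly convex for $\gamma>1/\alpha$.
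\end{proof}

For $\alpha=m$ the exponent is $1/m$, as in the Brunn--Minkowski inequality for volume.

\begin{corollary}\label{cor:uni}
Let $K(x)$, $x\in C$, be closed sets that contain the mode, and let $\{(x,t):x\in C,\ t\in K(x)\}$ be convex. Put $\Psi(x)=\lP_\alpha(K(x))$. Then $\Psi^{1/\alpha}$ is concave, and the constraint $\Psi(x)\ge b$ is convex for every $b$.
\end{corollary}

\begin{proof}
Each $K(x)$ is star-shaped, and $\theta_0K(x^0)+\theta_1K(x^1)\subseteq K(\theta_0x^0+\theta_1x^1)$. Apply Theorem~\ref{thm:BM}.
\end{proof}

This covers variable boxes and all systems $At\le r(x)$ with componentwise concave $r\ge0$. If $\delta_0\in\Pcal$, as in \eqref{eq:DY} with $\mu$ equal to the mode, then every set of positive worst-case probability contains the mode. In that case the assumption on the mode is no restriction.

\section{Computational Consequences and Examples}\label{sec:comp}

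\subsection{Computation of feasible solutions without a grid}
Evaluating $\Psi$ at a fixed decision is a well-understood problem for the box models, cf.\ \cite{DY,VGK}. Suppose that $v(x,\cdot)=\min_{j\le J}v_j(x,\cdot)$, where each piece is convex in $t$ and may take the value $+\infty$. Partition $\R^m$ according to the minimizing piece, and collapse the mass of each part to its barycenter. Jensen's inequality gives
\begin{equation}\label{eq:eval}
 \Psi(x)=\inf\Bigl\{\sum_{j=1}^Jp_j\,v_j(x,y_j/p_j):\ p\ge0,\ \sum_jp_j=1,\ \sum_jp_j\delta_{y_j/p_j}\in\Pcal\Bigr\},
\end{equation}
where indices with $p_j=0$ have $y_j=0$ and are omitted. The first two moments of this measure are $\sum_jy_j$ and $\sum_jy_jy_j^\top/p_j$. For the set \eqref{eq:DY}, problem \eqref{eq:eval} is therefore a convex program in $J(m+1)$ variables.

For nested boxes we can take $J=2km+1$: one constant piece, and one piece for the open half-space beyond each facet. Under monomodality, let $K=\{t:a_j^\top t\le r_j\text{ for all }j\}$ with $r\ge0$. We then apply \eqref{eq:eval} to $\Zcal$ and to
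\[
 \rho_K(z)^\alpha=\min\Bigl\{1,\ \min_j\,(r_j/a_j^\top z)^\alpha\Bigr\},
\]
where a piece is $+\infty$ if $a_j^\top z\le0$. For a box, this gives $J=2m+1$.

The difficulty lay in optimizing over $x$. Our inequalities reduce that problem to evaluation.

\begin{theorem}\label{thm:alg}
Let $\Psi$ and $b_0$ be as in Corollary~\ref{cor:prekopa}, or let $\Psi$ be as in Corollary~\ref{cor:uni} with $b_0=0$. Let $C$ be a polytope, let $b>b_0$, and let $F=\{x\in C:\Psi(x)\ge b\}$. Suppose that a point $\bar x$ and numbers $0<r<R$ are given such that
\[
 B(\bar x,r)\subseteq F,\qquad C\subseteq B(\bar x,R),\qquad \Psi(\bar x)\ge b+r .
\]
Let $c\in\R^n$ and $\eta>0$, and let all these data be rational. Given an oracle that evaluates $\Psi$ to any prescribed accuracy, one can compute $x^*\in F$ with $c^\top x^*\ge\sup_{x\in F}c^\top x-\eta$ in oracle time polynomial in the encoding length of the data.
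\end{theorem}

\begin{proof}
Subtracting $b_0$, we may assume that $b_0=0$. Then $F$ is convex and $\Psi_+$ is log-concave. We construct a weak membership oracle. Given $x$ and $\delta\in(0,r)$, it asserts correctly either that $x\notin F$ or that $\operatorname{dist}(x,F)\le\delta$.

Points outside $C$ are rejected. For $x\in C$, put $s=\delta/R$ and $\tau=sr/(2(b+r))$, and evaluate $\Psi(x)$ with error at most $b\tau/2$. If the result is below $b(1-\tau/2)$, then $x\notin F$. Otherwise $\Psi(x)\ge b(1-\tau)$, and log-concavity gives
\[
 \log\frac{\Psi((1-s)x+s\bar x)}{b}\ge\log(1-\tau)+s\log\Bigl(1+\frac rb\Bigr)\ge-2\tau+\frac{sr}{b+r}=0 .
\]
Hence $\operatorname{dist}(x,F)\le sR=\delta$.

For a convex body with given inner and outer balls, weak optimization reduces to weak membership in oracle-polynomial time \cite[Section 4.3]{GLS}. Applied to the closure of $F$, this yields a point $y$ with $\operatorname{dist}(y,F)\le\delta$ such that $c^\top y\ge c^\top x-\delta$ whenever $B(x,\delta)\subseteq F$.

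Put $\lambda=\delta/r$ and $x^*=(1-\lambda)y+\lambda\bar x$. Since $B(\bar x,r)\subseteq F$, we have $x^*\in F$. For every $x\in F$, the $\delta$-ball around $(1-\lambda)x+\lambda\bar x$ lies in $F$. Therefore $c^\top x^*\ge c^\top x-\delta-\lambda\|c\|(2R+\delta)$. Choosing $\delta$ small enough, with polynomial encoding length, completes the proof.
\end{proof}

Convexity can also give solutions in closed form. We illustrate this with a monomodal version of the bin creating problem of \cite{DLR}.

\begin{example}
Minimize $\sum_{j=1}^m(x_j^+-x_j^-)$ subject to $\lP_\alpha([x^-,x^+])\ge b$. Here $\Pcal$ is given by \eqref{eq:DY} with $\mu=0$, $\varepsilon_\Sigma=1$ and $\Sigma=\operatorname{diag}(\sigma_j^2)$, and $2/(\alpha+2)<b<1$. By Corollary~\ref{cor:uni}, the average of a feasible box and its reflection is feasible. We may thus assume that the box is $[-r,r]$, where necessarily $r>0$.

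Let $y_*=(1+\alpha/2)^{2/\alpha}$ and $\pi_j=\frac{\alpha+2}{\alpha}\,\sigma_j^2/(y_*r_j^2)$. The tangent to $y^{-\alpha/2}$ at $y_*$ gives
\[
 \min\{1,y^{-\alpha/2}\}\ge1-\frac{\alpha}{\alpha+2}\,\frac{y}{y_*}.
\]
Insert $y=\max_jZ_j^2/r_j^2\le\sum_jZ_j^2/r_j^2$ and use \eqref{eq:radial}. This shows that the worst-case probability is at least $1-\frac{\alpha}{\alpha+2}\sum_j\pi_j$.

If $\sum_j\pi_j\le1$, equality is attained when $Z$ takes each of the values $\pm\sqrt{y_*}\,r_je_j$ with probability $\pi_j/2$ and is zero otherwise. If $\sum_j\pi_j>1$, normalizing these probabilities gives the value $2/(\alpha+2)<b$. The constraint is therefore equivalent to $\sum_j\sigma_j^2/r_j^2\le(1-b)y_*$. By H\"older's inequality, the optimal value is
\[
 2\,(1-b)^{-1/2}\,(1+\alpha/2)^{-1/\alpha}\Bigl(\sum_j\sigma_j^{2/3}\Bigr)^{3/2}.
\]
\end{example}

\subsection{Sharpness of the assumptions}
All examples below have $m=1$. Unless stated otherwise, $\Pcal$ consists of the distributions with mean $0$ and variance at most $1$.

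\begin{prop}\label{prop:sharp}
\begin{enumerate}
\item[(a)] For every $\gamma>0$ there is a jointly $\frac12$-concave function $v$, admissible in $t$, for which $\Psi$ is not $\gamma$-concave.
\item[(b)] For every $\gamma<0$ there is a jointly $\gamma$-concave function $v$ on $[0,1]\times\R$, admissible in $t$, for which $\{x:\Psi(x)\ge1\}=\{0,1\}$. Feasibility of systems consisting of linear inequalities and copies of this constraint is NP-hard.
\end{enumerate}
\end{prop}

\begin{proof}
On the convex set $C=\{x\in\R^2:x_1>0,\ x_2\ge2x_1+1/x_1\}$, consider the $\frac12$-concave function $v(x,t)=(x_2+t)^2\,\one_{\{t\ge-x_1\}}$. We claim that
\begin{equation}\label{eq:explicit}
 \Psi(x)=\frac{(1+x_1x_2)^2}{1+x_1^2}.
\end{equation}
The centered distributions on $\{-r,1/r\}$ with $r\downarrow x_1$ give the upper bound. For the lower bound, put $u=t+x_1$, $u_*=x_1+1/x_1$ and $d=x_2-x_1\ge u_*$. The concave quadratic
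\[
 q(u)=(d+u)^2-\frac{d^2}{u_*^2}(u-u_*)^2=\Bigl(2d+\frac{2d^2}{u_*}\Bigr)u-\Bigl(\frac{d^2}{u_*^2}-1\Bigr)u^2
\]
is negative for $u<0$ and never exceeds $(d+u)^2$. Hence $q\le v$. Since $\E u=x_1$ and $\E u^2\le x_1u_*$, we get $\E q\ge x_1q(u_*)/u_*$. This proves \eqref{eq:explicit}.

(a) Along the ray $x=(\delta y,y/\delta)$, the right-hand side of \eqref{eq:explicit} is $\psi_\delta(y)=(1+y^2)^2/(1+\delta^2y^2)$. We have $(\log\psi_0)'(1)=2$ and $(\log\psi_0)''(1)=0$, so $(\psi_0^\gamma)''(1)>0$. Choose a nondegenerate compact interval $J\subset(1,\infty)$ on which $(\psi_0^\gamma)''>0$. For small $\delta>0$, the corresponding segment lies in $C$, and $\Psi^\gamma=\psi_\delta^\gamma$ is strictly convex on it.

(b) Apply the construction in (a) with the exponent $\gamma'=1/(2+1/|\gamma|)$, and parametrize the segment by $[0,1]$. Let $\lambda>0$ be the affine function that agrees with $\Psi^{\gamma'}$ at the endpoints, and put $\tilde v=v/\lambda^{1/\gamma'}$. On the convex set $\{\tilde v>0\}$,
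\[
 \tilde v^{\gamma}=\lambda^{1+2|\gamma|}/(x_2+t)^{2|\gamma|}.
\]
This is the perspective of a convex power, composed with an affine map, so it is convex. Thus $\tilde v$ is $\gamma$-concave. Its worst-case expectation $\Psi/\lambda^{1/\gamma'}$ equals $1$ at the endpoints and is smaller in between. One such constraint per variable expresses any binary linear program.
\end{proof}

The next example shows that Corollary~\ref{cor:prekopa} is not a formal consequence of the convexity of joint chance constraints.

\begin{example}
Replace the variance bound by $\E|t|\le2$. For this ambiguity set, joint chance constraints with right-hand side uncertainty are convex \cite{HRKW}. Take the log-concave function $v(x,t)=e^{t/8}\,\one_{\{t\ge-x\}}$ with $x$ near $5/4$, and let $p=\P(t\ge-x)$.

Since $\E t_-\le1$, we have $p\ge1-1/x$. Jensen's inequality gives $\E v\ge p\exp((1-p)x/(8p))$. This bound increases in $p$ for $p\ge x/8$, and $1-1/x>x/8$. Its value at $p=1-1/x$ is approached by the centered distributions on $\{-r,r/(r-1)\}$ with $r\downarrow x$. Hence
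\[
 \log\Psi(x)=\log\frac{x-1}{x}+\frac{x}{8(x-1)},\qquad(\log\Psi)''(5/4)=\frac{16}{25}>0 .
\]
Thus $\Psi$ is not log-concave. Multiplying $v$ by a suitable factor $e^{cx}$ produces a nonconvex feasible set.
\end{example}

Finally, neither restriction in Corollary~\ref{cor:simple} can be dropped.

\begin{example}
Let $k=2$ and $X_i=[-r_i,r_i]$. Then $v$ is a nonincreasing step function of $t^2$, and $\Psi$ is the value of its convex envelope at $1$. For $0<r_1<1<r_2$, this gives
\[
 \Psi=(r_2^2-1)\min\Bigl\{\frac{h_2}{r_2^2-r_1^2},\ \frac{h_1+h_2}{r_2^2}\Bigr\}.
\]
For small $r_1$ and $0<b<h_2$, the constraint reads $br_1^2+(h_2-b)r_2^2\ge h_2$. This describes the exterior of an ellipse, so the threshold $b_0=h_2$ is exact.

For $h_1=h_2=1$ and $r_1,r_2>1$ in any order, we get
\[
 \Psi=2-\max\bigl\{1/\min\nolimits_ir_i^2,\ 2/\max\nolimits_ir_i^2\bigr\}.
\]
At the level $b=7/4$, the points $(2,3)$ and $(3,2)$ are feasible and their midpoint is not. The order of the boxes must therefore be fixed.
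\end{example}

\section{Conclusion}

Worst-case expectations under mean and covariance information satisfy the Pr\'ekopa--Leindler inequality. Under $\alpha$-unimodality, worst-case probabilities satisfy a Brunn--Minkowski inequality with exponent $1/\alpha$. As a result, DRO constraints with log-concave functions, multistage safety constraints, and monomodal box problems are convex. For the box models covered here, a polynomial number of convex programs replaces a grid whose size is exponential in the dimension.

The results do not cover every model in \cite{DLR}. Simple functions without a fixed nesting order can define nonconvex constraints, as the last example shows. We have not treated negative heights, upper confidence bounds, confidence sets that cut the moving boundary of a box, boxes that touch $\partial T$, or monomodality on a compact domain. It also remains open for which $\alpha$ the full inequality of Theorem~\ref{thm:PL} holds over $\Pcal_\alpha$.

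\end{document}
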